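# ESTIMATION AND UNIVERSAL CODING OF AN UNKNOWN INFORMATION SOURCE UNDER A REALISM CONSTRAINT

Claude

*Autonomous unpublished manuscript*

> Let $\Delta(\mu)$ be the least distortion with which a stationary finite-alphabet source $\mu$ can be coded at mean rate $R>0$, with common randomness of mean rate $C$, when the law of the output must approach that of the source in the $\bar d$-distance. Suppose the distortion measure is the squared Euclidean distance among $b$ distinct points, as Hamming distortion and squared error are. We show that $\Delta$ can be estimated in $L^1$ from a sample of an unknown ergodic source if and only if $C=0$ or $R+C\ge\log b$. The same condition decides whether $\Delta$ is upper semicontinuous. It also decides whether, for each $\varepsilon>0$, one sequence of codes comes within $\varepsilon$ of the optimal rates and distortion for all ergodic sources. If the distortion measure is not a squared Euclidean distance up to terms in one variable, all three properties fail for every $C$ when $R$ is small.

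*AMS 2020 subject classifications.* Primary 94A34, 60G10; secondary 94A29, 37A35.

*Key words and phrases.* Ergodic source, estimable parameter, universal coding, rate-distortion-perception function, common randomness.

Let $A$ be an alphabet of finite size $a\ge2$. Write $\mathcal P$ for the stationary sources on $A$, with the weak topology, and $\mathcal P_e$ for the ergodic ones. Let $X^n$ denote the first $n$ symbols and $\mu_n$ their law under $\mu$. For laws $\alpha,\beta$ on $A^n$, let $\bar d(\alpha,\beta)$ be the least expected fraction of disagreeing coordinates in a coupling. Fix a distortion measure $\rho:A\times A\to[0,\infty)$ with maximum $\|\rho\|$, and put $\rho(x,y)=\sum_i\rho(x_i,y_i)$ for $x,y\in A^n$. Logarithms are natural.

An *$n$-code* works as follows. The encoder sees $x\in A^n$ and selects a header $h$ from a finite prefix-free set of binary words. Each header has a positive integer $N_h$ attached to it. A variable $W$, which given $(x,h)$ is uniform on $\{1,\dots,N_h\}$, is then shown to encoder and decoder. The encoder selects a message $M$ from a finite prefix-free set depending on $h$. The decoder sees only $(h,W,M)$ and selects an output $Y\in A^n$. All selections may be privately randomized. For a given input law, the *rate*, *randomness rate* and *distortion* of the code are
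$$R_n=n^{-1}E(|h|+|M|)\log2,\qquad C_n=n^{-1}E\log N_h,\qquad \rho_n=n^{-1}E\rho(X^n,Y).$$

A sequence of $n$-codes is *faithful* for $\mu$ if, under the input law $\mu_n$, the $\bar d$-distance from the output law to $\mu_n$ tends to zero. Fix $R>0$ and $0\le C\le\infty$. Let $\Delta(\mu)$ be the infimum of $\limsup\rho_n$ over the faithful sequences with $\limsup R_n\le R$ and $\limsup C_n\le C$. These codes may depend on $\mu$. We consider three properties.

**(S)** $\Delta$ is upper semicontinuous on $\mathcal P$.

**(E)** $\Delta$ is *estimable in the mean*: there are real functions $F_n$ on $A^n$ such that $F_n(X^n)\to\Delta(\mu)$ in $L^1(\mu)$ for all $\mu\in\mathcal P_e$.

**(U)** For each $\varepsilon>0$ there is one sequence of codes which, for every $\mu\in\mathcal P_e$, is faithful and has $\limsup R_n\le R+\varepsilon$, $\limsup C_n\le C+\varepsilon$ and $\limsup\rho_n\le\Delta(\mu)+\varepsilon$.

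Call $\rho$ *Euclidean* if $\rho(x,y)=|\varphi(x)-\varphi(y)|^2+f(x)+g(y)$ for some map $\varphi$ of $A$ into a Euclidean space and some real functions $f,g$. Let $b$ be the number of points in $\varphi(A)$. It depends only on $\rho$.

Our results are the following two theorems.

**THEOREM 1.** *If $\rho$ is not Euclidean, there is $R_0>0$ such that* (S), (E) *and* (U) *all fail whenever $0<R<R_0$ and $0\le C\le\infty$.*

**THEOREM 2.** *Let $\rho$ be Euclidean, $R>0$ and $0\le C\le\infty$. Each of* (S), (E) *and* (U) *holds if and only if*
$$C=0\quad\text{or}\quad R+C\ge\log b.\tag{1}$$
*When* (1) *holds, the codes in* (U) *can be taken faithful for all $\mu\in\mathcal P$, and $\varepsilon$ can be omitted from the bounds on $C_n$ and $\rho_n$.*

So the optimum can be learned and universally approached when common randomness is absent, and also when it is ample. Neither is possible for any amount in between.

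Kieffer (1979) proved that every convex upper semicontinuous real function on $\mathcal P$ is estimable in the mean. One motive was that estimability of the desired rate or distortion levels permits universal coding (Kieffer (1978)). Our $\Delta$ is always convex, so his theorem shows that (S) implies (E). Theorem 2 says that for Euclidean $\rho$ his hypothesis is also necessary, both for estimating $\Delta$ and for universal coding. Without a constraint on the output law, the corresponding universal codes exist for every distortion measure on a finite alphabet.

Coding that preserves the law of the source, now called coding with perfect realism, was studied by Li, Klejsa and Kleijn (2011), Matsumoto (2018), Blau and Michaeli (2019), and Theis and Wagner (2021). The dependence on $C$ for memoryless sources was found by Saldi, Linder and Yüksel (2015) and Wagner (2022). Chen and Khisti (2026) survey the subject. In these coding theorems the law of the source is known. The universal representations of Zhang, Qian, Chen and Khisti (2021) serve many fidelity requirements for one known source.

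Before turning to the proofs we record a consequence and some examples.

**COROLLARY.** *Fix $C$. Then $\Delta$ is estimable in the mean at every rate $R>0$ if and only if $\rho$ is Euclidean and either $C=0$ or $C\ge\log b$. The same holds for* (S) *and for* (U).

This follows from the theorems on letting $R\downarrow0$.

**EXAMPLES.** 1. Hamming distortion is Euclidean, with $b=a$. For binary sources, estimation and universal coding therefore fail exactly in the open triangle $R>0$, $C>0$, $R+C<\log2$.

2. On a finite set of reals, $|x-y|^p$ is Euclidean for $0<p\le2$ (Schoenberg (1938)). Again $b=a$.

3. A Euclidean $\rho$ satisfies $\sum z_xz_y\rho(x,y)\le0$ whenever $\sum z_x=0$. Taking $z=(1,-2,1)$ shows that Theorem 1 applies to $|x-y|^p$ on $\{0,1,2\}$ for every $p>2$.

4. Theorem 1 applies to some metrics. For the path metric of $K_{2,3}$, take $z=3$ on the smaller side and $z=-2$ on the larger.

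The idea behind the failure for intermediate $C$ is that the decoder can steer the output with more information than it receives about the input. It then pays to answer a weak, frequent burst in the input by a strong, rare burst in the output (Lemma 6). Whether the output law survives this exchange depends on a symmetry of the source which no finite sample reveals.

Several tools are borrowed. Lemma 2 uses generalized Morse sequences (Keane (1968)), and a diagonal argument of the kind used for $\bar d$ by Ornstein and Weiss (1990) and Ryabko (2010). The cycle condition in the proof of Theorem 1 is the cyclic monotonicity of Rockafellar (1966). The concavity of the entropic transport cost in Lemma 4 is due to Feydy et al. (2019). Lemma 8 uses posterior sampling, as in Blau and Michaeli (2019), and a form of channel synthesis (see Cuff (2013)). Lemma 10 rests on the concentration theorem of Austin (2018).

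The remainder of the paper contains the proofs.

**DEFINITIONS.** We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy. For laws $\alpha,\beta$ on $A^n$, let $\rho(\alpha,\beta)$ be the mean of $\rho$ under $\alpha\times\beta$. A *triple* for $(\alpha,\beta)$ is a Markov chain $(X,U,Y)$ with $X\sim\alpha$, $Y\sim\beta$ and $U$ finite-valued. For $s,t\ge0$ put
$$J(\alpha,\beta)=J_{s,t}(\alpha,\beta)=\min\{E\rho(X,Y)+sI(X;U)+tI(Y;U)\},$$
the minimum being over such triples. By Carathéodory's theorem, the number of values of $U$ can be bounded without changing the three terms. Hence the minimum is attained and $J$ is lower semicontinuous. Since mutual information is superadditive in independent coordinates,
$$J(\alpha\times\alpha',\beta\times\beta')\ge J(\alpha,\beta)+J(\alpha',\beta').\tag{2}$$

We shall use the coding theorem of Saldi, Linder and Yüksel (2015), in the form given by Xie, Li, Chen and Zhang (2024, Theorem 1). Suppose a triple for $(\alpha,\beta)$ has $I(X;U)\le r$ and $I(Y;U)\le r+c$, where $c\ge0$. Then for each $\delta>0$ there are $N$ and a code which turns the input law $\alpha^N$ into the output law $\beta^N$, sends at most $N(r+\delta)$ nats, uses at most $N(c+\delta)$ nats of common randomness, and has total mean distortion at most $N(E\rho(X,Y)+\delta)$.

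**LEMMA 1.** (a) *$\Delta$ is convex.*

(b) *A sequence of codes faithful for $\mu$ yields triples for $(\mu_n,\mu_n)$ with*
$$I(X;U)\le nR_n,\qquad H(U)\le n(R_n+C_n),\qquad E\rho(X,Y)=n\rho_n+o(n).$$

**PROOF.** For a mixture of two sources, the encoder draws the label of the component from its conditional law given $X^n$. It puts the label in the header and uses a code for that component. Since $\bar d$ is jointly convex, this proves (a).

For (b), take $U=(h,W,M)$ and pass the output through an optimal $\bar d$-coupling with $\mu_n$. We have $I(X;U)\le H(h)+H(M|h)\le nR_n$ and $H(W|h)=nC_n$. ∎

**DEFINITIONS.** Let $G=\mathbb Z/m$, where $m\ge2$. For a real function $c$ on $G\times G$, put
$$c_q=m^{-1}\sum_gc(g,g+q),\qquad \bar c=m^{-1}\sum_qc_q.$$
For a word $w$ over $G$, let $Z^w$ be the stationary process which repeats $w$ with a uniform phase. Call a stationary $G$-valued process *balanced* if it is ergodic, has entropy zero, and keeps its law when one constant is added to all its symbols.

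**LEMMA 2.** *Given $c$ and $\eta>0$, there is a family $\mathcal W$ of words with these properties.*

(a) *For $w\in\mathcal W$ and every $d$, the cyclic average of $c(w_i,w_{i+d})$ is at least $\min(c_0,\bar c)-\eta$.*

(b) *Let each $f_n$ be a function of finitely many coordinates. If $\liminf Ef_n(Z^w)\ge\lambda$ for all $w\in\mathcal W$, then $\limsup Ef_n(Z)\ge\lambda$ for some balanced $Z$.*

**PROOF.** Call $v\in G^\ell$ *$\delta$-scrambled* if two conditions hold. First, each letter occurs $\ell/m$ times, to within $\delta\ell$. Second, for $0<q<\ell$, each pair occurs $(\ell-q)/m^2$ times, to within $\delta\ell$, among $(v(i),v(i+q))$, $0\le i<\ell-q$. By the bounded differences inequality, a long random word is $\delta$-scrambled with high probability. Fix $\delta>0$ with $2m^2\delta\max|c|\le\eta$.

Take words $v_1,\dots,v_k$ of lengths $\ell_j\ge2$, where $v_j$ is $\delta$-scrambled for odd $j$ and identically zero for even $j$. Write $0\le i<\ell_1\cdots\ell_k$ with digits $0\le i_j<\ell_j$, the first being least significant, and set
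$$w^{(k)}_i=\sum_{j\le k}v_j(i_j).$$
Let $\mathcal W$ consist of all words $w^{(k)}+g$, $g\in G$, obtained in this way.

To prove (a), let $i$ be uniform and $i'=i+d$ cyclically. Let $j$ be the least odd index with $i'_j\ne i_j$. The event that $j$ takes a given value depends only on the lower digits of $i$. Condition on it and on all digits but $i_j$. Then $i_j$ is uniform, and $i'_j\equiv i_j+q$ for a fixed $0<q<\ell_j$. The other digits of $i'$ depend only on whether $i_j<\ell_j-q$. Applying the scrambling property to these two ranges shows that the conditional mean of $c(w_i,w_{i'})$ is within $\eta$ of $\bar c$.

If there is no such $j$, then $w_{i'}=w_i$. This requires the first digit of $d$ to vanish, and the event is then independent of $i_1$. So the conditional mean is within $\eta$ of $c_0$.

To prove (b), we choose the $v_j$ inductively. Let $\Omega_k$ be the compact shift-invariant set of two-sided concatenations of the words $w^{(k)}+g$. Suppose $v_1,\dots,v_k$ are chosen, with $k$ odd. Let $\omega_k$ be the average over $g$ of the laws of $Z^{w^{(k)}+g}$. Pick $n_k>k$ with $\int f_{n_k}\,d\omega_k\ge\lambda-1/k$.

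Take $\ell_{k+1}$ very large and $v_{k+2}$ very well scrambled. Every point of $\Omega_{k+2}$ then consists of long runs of the $m$ words $w^{(k)}+g$, in nearly equal proportions. We can therefore ensure that every invariant measure on $\Omega_{k+2}$ agrees with $\omega_k$ to within $1/k$ on $f_{n_k}$ and on all cylinders of length at most $k$.

The sets $\Omega_k$ decrease, and their intersection carries exactly one invariant measure. By uniqueness this measure is ergodic and invariant under addition of constants. Its entropy is at most $(\log m)/(\ell_1\cdots\ell_k)$ for every $k$. It gives $f_{n_k}$ a mean of at least $\lambda-2/k$. ∎

**LEMMA 3.** *Let $s,t\ge0$, with $t=0$ if $C=\infty$. Let $\lambda$ be real and put $\lambda'=\lambda-sR-t(R+C)$, where $0\cdot\infty=0$. Let $\alpha_g$, $g\in G$, be laws on $A^L$. Let certain positions $i\in\mathbb Z/L$ be called plain, and suppose that under each $\alpha_g$ the symbols in these positions are independent, with laws $\gamma_i$ not depending on $g$. Assume:*

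(i) *for $c(g,g')=J(\alpha_g,\alpha_{g'})$, we have $\min(c_0,\bar c)>\lambda L$;*

(ii) *for $d\not\equiv0\pmod L$, the sum of $J(\gamma_i,\gamma_{i+d})$ over those $i$ for which $i$ and $i+d$ are plain is at least $\lambda L$;*

(iii) *for some $q\in G$, a triple for $(\prod_g\alpha_g,\prod_g\alpha_{g+q})$ has $I(X;U)\le mLR$, $I(Y;U)\le mL(R+C)$ and $E\rho(X,Y)=mL\lambda''$, where $\lambda''<\lambda'$.*

*Then* (S), (E) *and* (U) *fail.*

**PROOF.** For an ergodic $G$-valued process $Z$, define a source $\mu^Z$. Given $Z$, concatenate independent frames with laws $\alpha_{Z_i}$, and shift the origin uniformly over $L$ positions. This source is ergodic, being a factor of a tower over the product of $Z$ with an independent identically distributed sequence.

We first show that
$$\Delta(\mu^Z)\le\lambda''\quad\text{if $Z$ is balanced}.\tag{3}$$
The encoder draws the phase and the relevant $Z_i$ from their conditional law given $X^n$, and sends them in the header. This costs $o(n)$ on average. The complete frames are sorted into groups containing one frame of each kind $g$. By the ergodic theorem, $o(n)$ frames are left over on average.

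Apply the quoted coding theorem and (iii) to the groups, so that frames of kind $g$ become frames of kind $g+q$. The decoder generates the leftover and incomplete frames itself, also with their kinds increased by $q$. The output law is exactly $\mu^Z_n$, since $Z+q$ has the law of $Z$. Letting $\delta$ tend to zero slowly gives (3).

Now take $\mathcal W$ from Lemma 2, with $\eta=\min(c_0,\bar c)-\lambda L$. Let $w\in\mathcal W$ and $\mu=\mu^{Z^w}$. We claim that
$$J(\mu_n,\mu_n)\ge\lambda n-o(n).\tag{4}$$
The law $\mu_n$ is the average of laws $P_\theta$ indexed by the $L|w|$ phases. Given a triple, adjoin phases for $X$ and $Y$ so that $(\Theta,X,U,Y,\Theta')$ is a Markov chain. Then $(X,U,Y)$ is still a Markov chain given $(\Theta,\Theta')$.

If $\Theta\equiv\Theta'\pmod L$, let $B_1,B_2,\dots$ be the complete frames. Otherwise let them be the single positions that are plain for both phases. In either case the corresponding blocks are independent under $P_\Theta$, with laws $\xi_j$ say, and under $P_{\Theta'}$, with laws $\zeta_j$. By Lemma 2(a) in the first case and (ii) in the second,
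$$\sum_jJ(\xi_j,\zeta_j)\ge\lambda n-O(1).$$

Let $\xi_j',\zeta_j'$ be the laws of $X_{B_j},Y_{B_j}$ given $(\Theta,\Theta')$. Relative entropy with respect to a product measure is superadditive. Hence
$$I(X;U)\ge I(X;U|\Theta)\ge E\sum_jD\big(\mathrm{law}(X_{B_j}|U,\Theta,\Theta')\,\big\|\,\xi_j\big).$$
Given $(\Theta,\Theta')$, the mean of the $j$th term is at least the mutual information of $X_{B_j}$ and $U$. The same holds for $Y$. As $\rho\ge0$, the cost of the triple is at least $E\sum_jJ(\xi_j',\zeta_j')$.

Superadditivity also gives
$$E\sum_jD(\xi_j'\|\xi_j)\le I(X;\Theta'|\Theta)\le\log(L|w|),$$
and likewise for $\zeta_j'$. Only finitely many pairs $(\xi_j,\zeta_j)$ can occur. By lower semicontinuity and Pinsker's inequality, for each $\delta>0$ there is a constant $K$ such that
$$J(\xi_j',\zeta_j')\ge J(\xi_j,\zeta_j)-\delta-K\big[D(\xi_j'\|\xi_j)+D(\zeta_j'\|\zeta_j)\big].$$
Summing proves (4).

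By (4) and Lemma 1(b), codes faithful for this $\mu$ with $\limsup R_n\le R+\varepsilon$ and $\limsup C_n\le C+\varepsilon$ satisfy
$$\liminf\rho_n\ge\lambda'-(s+2t)\varepsilon.$$
In particular $\Delta(\mu)\ge\lambda'$.

Suppose (E) holds, and apply Lemma 2(b) to $f_n(Z)=E[F_n(X^n)|Z]$. We obtain a balanced $Z$ with $\Delta(\mu^Z)\ge\lambda'$, contrary to (3). Suppose (U) holds, and let $f_n(Z)$ be the conditional mean distortion of the $n$th code. We obtain $\lambda''+\varepsilon\ge\lambda'-(s+2t)\varepsilon$, which is false for small $\varepsilon$. Finally, (S) would imply (E), by Lemma 1(a) and Kieffer's theorem. ∎

**PROOF OF THEOREM 1.** Extend $\rho$ bilinearly to signed measures on $A$. Suppose that
$$\sum_g\rho(\alpha_g,\alpha_{g+1}-\alpha_g)\ge0\tag{5}$$
for all $m$ and all laws $\alpha_g$ on $A$, $g\in\mathbb Z/m$. We show that $\rho$ is then Euclidean.

Perturbing the uniform law and rescaling, we see that (5) holds for arbitrary signed measures of total mass zero. Let $z,z'$ be two of these. The cycle $(0,z)$ gives $\rho(z,z)\le0$. Fine polygons inscribed in the curve $z\cos\theta+z'\sin\theta$ give $\rho(z,z')-\rho(z',z)\ge0$, and exchanging $z$ and $z'$ gives equality. Thus $-\rho$ is symmetric and positive semidefinite on measures of mass zero. Fixing a letter $o$, we can write
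$$-\rho(\delta_x-\delta_o,\delta_y-\delta_o)=2\langle\varphi(x),\varphi(y)\rangle.$$
This says that $\rho$ is Euclidean.

So under our hypothesis (5) fails for some laws $\alpha_g$. Put $c(g,g')=\rho(\alpha_g,\alpha_{g'})$ and let $q$ minimize $c_q$. Then $c_q\le c_1<c_0$, and hence also $c_q<\bar c$. Choose $\lambda$ strictly between $c_q$ and $\min(c_0,\bar c)$.

Pinsker's inequality gives $J_{s,0}(\alpha,\beta)\ge\rho(\alpha,\beta)-\|\rho\|^2/(8s)$ for laws on $A$. Hence (i) of Lemma 3 holds with $L=1$, $t=0$ and $s$ large. Condition (ii) is vacuous. Condition (iii) holds with $U$ constant whenever $R<R_0=(\lambda-c_q)/s$. ∎

From now on $\rho$ is Euclidean. The terms $f,g$ add $E(f+g)(X_1)+o(1)$ to the distortion of every faithful sequence. This mean is a continuous, estimable function of $\mu$, so we may assume that $\rho(x,y)=|\varphi(x)-\varphi(y)|^2$. If $b\ge2$ we also rescale so that two letters, called $0$ and $1$, have $\rho(0,1)=1$.

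**DEFINITIONS.** Apply $\varphi$ coordinatewise and put $V(X|U)=E|\varphi(X)-E[\varphi(X)|U]|^2$. For $s>0$ and a law $\alpha$ on $A^n$, let
$$\Phi^0_s(\alpha)=\min_M\{2V(X|M)+sH(M)\},\qquad \Phi_s^\infty(\alpha)=\min\{E\rho(X,Y)+sI(X;Y)\}.$$
In the first minimum $X\sim\alpha$ and $M$ is a function of $X$. The second is over couplings of $\alpha$ with itself, so $\Phi_s^\infty(\alpha)=J_{s,0}(\alpha,\alpha)$. Both quantities lie in $[0,n\|\rho\|]$ and are Lipschitz in $s$ with constant $n\log a$. A function of laws is *subadditive* if its value at a law on $A^{n+n'}$ is at most the sum of its values at the marginals on $A^n$ and $A^{n'}$.

**LEMMA 4.** *$\Phi_s^0$ and $\Phi_s^\infty$ are concave, upper semicontinuous and subadditive. In addition:*

(a) *$2V(X|U)+sH(U)\ge\Phi^0_s(\alpha)$ for $X\sim\alpha$ and any finite-valued $U$;*

(b) *the coupling attaining $\Phi^\infty_s(\alpha)$ is unique and has the form $\nu(x)\nu(y)e^{-\rho(x,y)/s}$, with $\nu>0$ on the support of $\alpha$.*

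**PROOF.** The first assertion will follow if we write each function as $\inf_fE_\alpha f$, over families of functions closed under $(f,f')\mapsto f(x)+f'(x')$.

For $\Phi_s^0$, use the functions $2|\varphi(x)-z_{M(x)}|^2-s\log P(M(x))$, with arbitrary maps $M$, centres $z$ and positive probability vectors $P$. For (a), take the centres and probabilities given by $U$, and let $M(x)$ be a label which minimizes this expression.

For $\Phi_s^\infty$, let $K(x,y)=e^{-\rho(x,y)/s}$. This is a Gaussian kernel, hence a positive semidefinite matrix. On real functions $z$ on the support of $\alpha$, the expression
$$\tfrac12\sum K(x,y)e^{z(x)+z(y)}-E_\alpha z$$
is coercive. At a minimum put $\nu=e^z$, extended by zero, and $v=K\nu>0$. Then $\nu v=\alpha$, so $\pi(x,y)=\nu(x)K(x,y)\nu(y)$ couples $\alpha$ with itself. Any coupling $\pi'$ has cost $sD(\pi'\|\pi)-2sE_\alpha\log v$. This proves (b), and gives $\Phi_s^\infty(\alpha)=-2sE_\alpha\log v$.

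Since $\langle\nu,K\nu\rangle=1$, the Cauchy–Schwarz inequality gives $K\succeq vv^T$ in the semidefinite order. If $w>0$ and $K\succeq ww^T$, then $1\ge\langle\nu,w\rangle=E_\alpha(w/v)$, and so $E_\alpha\log w\le E_\alpha\log v$. Therefore
$$\Phi_s^\infty(\alpha)=\min\{-2sE_\alpha\log w:\ w>0,\ K\succeq ww^T\}.$$
The constraint is preserved by tensor products. ∎

The next three lemmas treat the case in which (1) fails, so that $b\ge2$. Let $u$ be the uniform law on $b$ letters with distinct images under $\varphi$. Let $\psi(r,r')$ be the least distortion of a triple for $(u,u)$ with $I(X;U)\le r$ and $I(Y;U)\le r'$.

**LEMMA 5.** *If $0<r<r'<\log b$, there are $s>t>0$ such that*
$$J_{s,t}(u,u)=\psi(r,r')+sr+tr',\qquad \psi(r,r'+\tau)=\psi(r,r')-t\tau+o(\tau)\quad(\tau\downarrow0).$$

**PROOF.** The function $\psi$ is symmetric, nonincreasing and, by time sharing, convex. Choose a subgradient $(-s,-t)$ at $(r,r')$ which attains the derivative in the direction $(0,1)$. Both identities then hold, and $s,t\ge0$. The subgradient inequality at $(r',r)$ gives $s\ge t$.

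Fix a triple attaining $\psi(r,r')$. It also attains $J_{s,t}(u,u)$. We exclude three cases.

If $s=t=0$, the distortion is zero and $X=Y$. Being conditionally independent, these are determined by $U$. So $I(X;U)=\log b>r$, a contradiction.

If $s>t=0$, then $(X,Y)$ has the law in Lemma 4(b), and $I(X;U)=I(X;Y)$. Hence the conditional laws of $X$ given $U$ and given $Y$ coincide almost surely. The laws proportional to $\nu(x)e^{-\rho(x,y)/s}$ are distinct for distinct $y$. Thus $U$ determines $Y$, and $I(Y;U)=\log b>r'$, again a contradiction.

If $s=t>0$, the first identity forces $I(X;U)=r$ and $I(Y;U)=r'$. Let $z(U),z'(U)$ be the conditional means of $\varphi(X),\varphi(Y)$. The cost of the triple is
$$[V(X|U)+sI(X;U)]+[V(Y|U)+sI(Y;U)]+E|z(U)-z'(U)|^2.$$
Let $\Psi$ be the least possible value of one bracket. Conditionally independent copies attain $2\Psi$. So $z=z'$ and both brackets equal $\Psi$.

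Hold $z$ and the law $P$ of $U$ fixed. For any channel $Q$ from $X$ to $U$, the quantity
$$E|\varphi(X)-z(U)|^2+sE\,D(Q(\cdot|X)\|P)$$
is at least $\Psi$. Its only minimizer is $Q(j|x)\propto P(j)e^{-|\varphi(x)-z(j)|^2/s}$. This must therefore be the conditional law of $U$ given $X$, and likewise given $Y$. Hence $r=r'$, a contradiction. ∎

**LEMMA 6.** *Let $s>t>0$ and $\theta>1$. There are laws $\beta_0,\beta_1$ on some $A^{L_0}$, a number $\sigma$ and a number $\Gamma>0$ such that:*

(a) *$\rho(\beta_i,\beta_j)=\sigma$ for all $i,j$;*

(b) *$J_{s,t}(\beta_0,\beta_1)=\sigma-\Gamma$, while $J_{s,t}(\beta_i,\beta_j)=\sigma$ for the other three pairs;*

(c) *a triple attaining $J_{s,t}(\beta_0,\beta_1)$ has $I(Y;U)\le\theta I(X;U)$.*

**PROOF.** Put $s'=s+\theta t/2$ and $t'=t/2$, so that $s'+t'>s+t$. Choose $\chi\in(1,s/t)$ so near $1$ that $s'+t'\chi^2>\chi(s+t)$. Since
$$\chi(s+t)-(s+t\chi^2)=(\chi-1)(s-t\chi)>0,$$
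we can choose $\kappa$ with
$$\frac2{s+t}<\kappa<\frac{2\chi}{s+t\chi^2}.\tag{6}$$
We then also have $\kappa(s\chi^2+t)>2\chi$ and $\kappa(s'+t'\chi^2)>2\chi$.

A *burst of amplitude $\omega$* is the following law $\beta$ on $\{0,1\}^{L_0}$. Let $S$ be Bernoulli with parameter $\pi=e^{-\kappa\omega^2}$. Given $S$, the symbols are independent Bernoulli variables with parameter
$$\big(1+\omega(S-\pi)\big)/\sqrt{L_0}.$$
We take $\omega$ large, and then $L_0$ large. Let $e$ be the unit vector $(1,\dots,1)/\sqrt{L_0}$. The mean vector of $\beta$ is $e$, and its conditional mean given $S$ is $e+\omega(S-\pi)e$.

Let $\beta_0,\beta_1$ have amplitudes $\omega_0$ and $\omega_1=\chi\omega_0$. Their means agree, which gives (a). For a law $p$ on $\{0,1\}^{L_0}$, let $z(p)$ be its mean vector minus $e$. If $p,p'$ are the conditional laws of $X,Y$ given $U$ in a triple for $(\beta_i,\beta_j)$, the cost of that triple is
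$$\sigma+E\big[sD(p\|\beta_i)+tD(p'\|\beta_j)-2\langle z(p),z(p')\rangle\big].\tag{7}$$

Fix $0<\kappa'<\kappa$ and $\delta>0$. We claim that for large $\omega$, and then large $L_0$, every $p$ admits a number $y\in[0,1]$ with
$$|z(p)|\le\omega y+\delta\sqrt D,\qquad \kappa'\omega^2y\le D,\qquad\text{where }D=D(p\|\beta).\tag{8}$$
We use two elementary bounds for the relative entropy of Bernoulli laws:
$$D(v\|q)\ge\frac{(v-q)^2}{2\max(v,q)},\qquad D(v\|q)\ge v\log\frac vq-v.\tag{9}$$
Apply the first when $v\le\sqrt q$ and the second otherwise. This shows that $(v-q)^2\le(\delta^2/4)D(v\|q)$ for all $v$, once $q$ is small.

Let $X\sim p$, and draw $S$ from its conditional law given $X$ in the burst model. Put $v=\Pr(S=1)$. By the chain rule, $D$ is $D(v\|\pi)$ plus the mean relative entropy of $X$ given $S$ with respect to a product of Bernoulli laws. Their parameters are small when $L_0$ is large. Superadditivity and the last estimate give
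$$|z(p)|\le\omega|v-\pi|+(\delta/2)\sqrt D.$$
Choose $\xi\in(0,1)$ with $(1-\xi)\kappa>\kappa'$. If $v\le\pi^\xi$, then (9) gives $\omega|v-\pi|\le\omega(2\pi^\xi D)^{1/2}\le(\delta/2)\sqrt D$, and we take $y=0$. Otherwise (9) gives $D\ge v((1-\xi)\kappa\omega^2-1)$, and we take $y=v$. This proves (8).

Suppose now that $\kappa(s\omega_i^2+t\omega_j^2)>2\omega_i\omega_j$, a condition which does not depend on $\omega_0$. Choose $\kappa'<\kappa$ and $\zeta>0$ with
$$2\omega_i\omega_j\le(1-\zeta)\kappa'(s\omega_i^2+t\omega_j^2).$$
Apply (8) to $p$ and $p'$, obtaining $y,D$ and $y',D'$. Then $2\omega_i\omega_jyy'\le(1-\zeta)(sD+tD')$. Also $\omega_iy\le\sqrt{D/\kappa'}$ and $\omega_jy'\le\sqrt{D'/\kappa'}$. Hence
$$2|z(p)||z(p')|\le(1-\zeta)(sD+tD')+\big(2\delta/\sqrt{\kappa'}+\delta^2\big)(D+D')\le sD+tD',$$
provided $\delta$ was chosen small. By (7), $J_{s,t}(\beta_i,\beta_j)=\sigma$.

This argument applies to the pairs $(0,0)$, $(1,1)$ and $(1,0)$. It also applies to $(0,1)$ with $(s',t')$ in place of $(s,t)$. One choice of $\omega_0$ and $L_0$ serves all four cases.

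It remains to treat $(0,1)$ with $(s,t)$. Let $p,p'$ be $\beta_0,\beta_1$ conditioned on $S=1$, and let $\pi_0,\pi_1$ be the probabilities of that event. The bracket in (7) is at most
$$\omega_0^2\big[\kappa(s+t\chi^2)-2\chi(1-\pi_0)(1-\pi_1)\big],$$
which is negative for large $\omega_0$, by (6). Let $U$ select $(p,p')$ with a small probability $w$. Otherwise let it select $(\beta_0-wp)/(1-w)$ and $(\beta_1-wp')/(1-w)$. The second choice contributes $O(w^2)$ to (7). So $J_{s,t}(\beta_0,\beta_1)<\sigma$, proving (b).

A minimizing triple has cost less than $\sigma$ for $(s,t)$ and at least $\sigma$ for $(s',t')$. Subtracting gives (c). ∎

**LEMMA 7.** *If $C>0$ and $R+C<\log b$, the hypotheses of Lemma 3 can be satisfied.*

**PROOF.** Choose $p\in(0,1)$ with $(R+C)/p<\log b$. Put $r=R/p$, $r'=(R+C)/p$ and $\theta=r'/r$. Take $s,t$ from Lemma 5, and then apply Lemma 6. Let $I_0,I_1$ be the values of $I(X;U),I(Y;U)$ for the triple in Lemma 6(c).

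Let $\delta_o$ be the point mass at a letter whose image is not the mean of $\varphi$ under $u$. Then $J(\delta_o,\delta_o)=0$ and
$$J(u,\delta_o)=J(\delta_o,u)=\rho(u,\delta_o)>\tfrac12\rho(u,u)\ge\tfrac12J(u,u).$$
Put $\eta=\rho(u,\delta_o)-\frac12J(u,u)>0$. For large $L$ let
$$N=\lfloor\sqrt L\rfloor,\qquad k=\Big\lfloor\frac{2LR-NI_0}{2r}\Big\rfloor,\qquad \tau=\frac{N(\theta I_0-I_1)}{2k}.$$
Then $k/L\to p$ and $0\le\tau=O(N/L)$.

Take $m=2$. A frame of kind $g$ consists of $N$ independent blocks with law $\beta_g$, followed by independent plain symbols. Of these, $k$ have law $u$ and the rest have law $\delta_o$.

We place the $k$ symbols so that, for every $d\not\equiv0$, at least $p(1-p)L$ of the plain pairs $(i,i+d)$ have different laws. To see that this is possible, mark all $L$ positions independently with probability $p$. By the bounded differences inequality, with high probability there are $pL+o(L)$ marks and, uniformly in $d$, there are $2p(1-p)L+o(L)$ discordant pairs. Changing $o(L)$ marks gives the required arrangement.

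Define $\lambda$ by
$$\lambda L=kJ(u,u)+N(\sigma-\Gamma/3).$$
By (2) and Lemma 6(b), $\min(c_0,\bar c)\ge kJ(u,u)+N(\sigma-\Gamma/4)$. This gives (i). The sum in (ii) is at least
$$(k-NL_0)J(u,u)+\eta p(1-p)L,$$
which exceeds $\lambda L$ for large $L$.

For (iii), take $q=1$ and a product of independent triples. Use the triple of Lemma 6(c) on the $N$ pairs $(\beta_0,\beta_1)$. Use a triple attaining $\psi(r,r'+\tau)$ on the $2k$ pairs $(u,u)$. Use constant $U$ everywhere else. The two mutual informations are at most
$$2kr+NI_0\qquad\text{and}\qquad2k(r'+\tau)+NI_1=\theta(2kr+NI_0).$$
These numbers are at most $2LR$ and $2L(R+C)$ respectively, and are within $O(1)$ of those bounds. By Lemmas 5 and 6,
$$E\rho(X,Y)+2L\big(sR+t(R+C)\big)=2kJ(u,u)+N(2\sigma-\Gamma)+o(N).$$
This is less than $2\lambda L$ for large $L$. ∎

The remaining lemmas treat the case in which (1) holds.

**DEFINITIONS.** Put $\Phi_s=\Phi_s^0$ if $C=0$, and $\Phi_s=\Phi_s^\infty$ otherwise. For a law $\alpha$ on $A^n$ let
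$$\Delta_n(\alpha)=\sup_{s>0}\big[\Phi_s(\alpha)/n-sR\big].$$
This lies in $[0,\|\rho\|]$, and only a bounded range of $s$ matters. By the Lipschitz property, $\Delta_n$ is a uniform limit of finite maxima of upper semicontinuous functions. So it is upper semicontinuous. Write $u_S$ for the uniform law on a set $S$. When $C=\infty$, bounds on the randomness rate below are to be ignored.

**LEMMA 8.** *There are $\eta_n\to0$ with the following property. For large $n$ and every law $\alpha$ on $A^n$, some $n$-code with input law $\alpha$ has output law $\alpha$ and*
$$R_n\le R+\eta_n,\qquad C_n\le C+\eta_n,\qquad \rho_n\le\Delta_n(\alpha).$$
*Its word lengths and the numbers $\log N_h$ are $O(n)$, uniformly in $\alpha$.*

**PROOF.** Let $C=0$. By convex duality and Carathéodory's theorem, some convex combination of three points $(H(M),2V(X|M))$ has first coordinate at most $nR$ and second at most $n\Delta_n(\alpha)$. The header names one of these three maps, chosen with the corresponding probabilities. The encoder sends $M$ using $\lceil\log_2(2/(\Pr(M)+a^{-n}))\rceil$ bits. The decoder draws $Y$ from $\alpha(\cdot|M)$, with total mean distortion $2V(X|M)$.

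Now let $C>0$, so that $R+C\ge\log b$. It suffices to convey $Y'=\varphi(Y)$, for the decoder can then draw $Y$ from $\alpha$ conditioned on this image. If $R\ge\log b$, send $\varphi(X)$ outright. Otherwise convex duality gives a coupling with $I(X;Y)\le nR$ and $E\rho(X,Y)=n\Delta_n(\alpha)$. We reproduce the conditional law of $Y'$ given $X$ exactly.

Let $q$ be the average of the law of $Y'$ and the uniform law on $\varphi(A)^n$. Put
$$j=\big\lceil\log^+\big(\Pr(Y'|X)/q(Y')\big)\big\rceil.$$
Then $j\le\log(2b^n)+1$ and $Ej\le nR+3$. The encoder draws $j$ from its conditional law given $x$. It must then convey a sample from the conditional law $Q_j(\cdot|x)$ of $Y'$ given $x$ and $j$.

If $\Pr(j|x)<n^{-3}$, it sends the sample outright under a special header. This has probability $O(n^{-2})$. Otherwise it sends the header $j$, and in this case $Q_j(y|x)\le n^3e^jq(y)$.

For each $j$, fill a table of $N'=\lceil2b^ne^{-j}\rceil$ rows and $N=\lceil n^7e^j\rceil$ columns independently from $q$. We require two things:

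- for each relevant $x$, the sum of $Q_j(y|x)/q(y)$ along each row is at most $(1+1/n)N$;
- each $y$ occurs in the table $m(y)\ge(1-1/n)NN'q(y)$ times.

By Chernoff's bounds, each of these $e^{O(n)}$ conditions fails with probability at most $e^{-n^2/3}$. Fix a table satisfying all of them.

The common variable selects a row. The encoder selects and sends a column, giving a column with entry $y$ the probability
$$\frac{n-1}{n+1}\cdot\frac{N'Q_j(y|x)}{m(y)}.$$
These probabilities sum to at most $1$. With the remaining probability it sends a fresh sample from $Q_j(\cdot|x)$ outright. Averaging over rows, the table yields $y$ with probability $\frac{n-1}{n+1}Q_j(y|x)$. So the simulation is exact, and the fresh sample is needed with probability at most $2/n$.

Thus $nR_n\le nR+O(\log n)$ and $n(R_n+C_n)\le n\log b+O(\log n)$. If $R_n<R$, mix this code with outright transmission of $\varphi(X)$ until the rate reaches $R$. This keeps both bounds and does not increase the distortion. Now $C_n\le\log b-R+o(1)\le C+o(1)$. ∎

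**LEMMA 9.** *There are $\eta_n'\to0$ with the following property. For large $n$ and every nonempty $S\subset A^n$, some code on $S$ takes $u_S$ to $u_S$ and satisfies, for each individual input $x\in S$,*
$$R_n\le R+\eta_n',\qquad C_n\le C+\eta_n',\qquad \rho_n\le\max_{\emptyset\ne B\subset S}\Delta_n(u_B)+\eta_n'.$$

**PROOF.** To each partition of $S$ into at most $n^7$ parts associate a code. It names the part $B$ containing $x$, and then applies Lemma 8 to $u_B$. Every such code preserves $u_S$. Let $e_1(x),e_2(x),e_3(x)$ be the amounts by which its three costs at $x$ exceed $R$, $C$ and the displayed maximum. These signed quantities are uniformly bounded. Their averages over each part are at most $\eta_n+O(n^{-1}\log n)$.

Let $p_i(x)\ge0$ be weights with total sum $1$. Replace those below $1/(n|S|)$ by zero, and round the others down to powers of $1-1/n$. The total change is at most $4/n$, and $O(n^2)$ rounded values occur. Partition $S$ by the triple of rounded values. The resulting code satisfies
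$$\sum_{i,x}p_i(x)e_i(x)\le\eta_n+O(n^{-1}\log n).$$
By the minimax theorem, there is a random partition for which the expectation of every $e_i(x)$ obeys this bound.

Draw $n^2$ independent copies of it. By Hoeffding's inequality, with positive probability all the sample means, of which there are at most $3a^n$, lie within $n^{-1/4}$ of their expectations. Fix such a sample. The encoder picks one of the $n^2$ codes uniformly and names it in the header. ∎

**DEFINITIONS.** Let $p(x,\ell)$ be the empirical law of the overlapping $\ell$-blocks of $x\in A^n$. Two words have the same *type* if these laws agree for all $\ell\le\frac12\log_an$. There are $e^{o(n)}$ type classes $T$. We write $p(T,\ell)$ for the common value on $T$.

Let $\Psi$ be concave and subadditive, with $0\le\Psi\le cn$ on laws on $A^n$ for every $n$. There are $\ell$ ways to cut a word into consecutive $\ell$-blocks and at most two shorter end pieces. Each window of length $\ell$ is a block in exactly one of them. Averaging shows that, for $\alpha$ carried by $T$ and $\ell\le\frac12\log_an$, some cutting satisfies
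$$\Psi(\alpha)\le\sum_{\text{pieces}}\Psi(\text{marginal of }\alpha)\le\frac n\ell\Psi(p(T,\ell))+2c\ell.\tag{10}$$

We need the following case of Theorem C of Austin (2018). For each $r>0$ there are $c,\kappa>0$ such that the following holds for every finite set $B$ and all sufficiently large $N$. Let $\alpha$ be a law on $B^N$ whose marginal entropies sum to $H(\alpha)+E$. Then $B^N$ has a partition into at most $ce^{cE}$ sets. One exceptional set has measure less than $1/2$. Every other set $S$ has positive measure and satisfies, for all laws $\beta$,
$$\bar d(\beta,\alpha(\cdot|S))\le r+D(\beta\|\alpha(\cdot|S))/(\kappa N).$$

**LEMMA 10.** *For $\varepsilon>0$ there are partitions $\Pi_n$ of $A^n$, refining the types and having at most $e^{\varepsilon n}$ cells for large $n$, with the following property. If Markov kernels $Q_n$ satisfy $u_SQ_n=u_S$ for all $S\in\Pi_n$, then $\bar d(\mu_nQ_n,\mu_n)\to0$ for every $\mu\in\mathcal P$.*

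**PROOF.** Define $e_\ell(T)$ by
$$\log|T|+ne_\ell(T)=\frac n\ell H(p(T,\ell))+2\ell\log a.$$
By (10), $e_\ell(T)\ge0$. For a source $\mu$ with entropy rate $\bar H$, let $T$ be the type of $X^n$ and put
$$\Lambda_n=E\log|T|-H(X^n|T)=E\,D(\mu_n(\cdot|T)\|u_T).$$
We have $H(X^n|T)\ge n\bar H-o(n)$ and $Ep(T,\ell)=\mu_\ell$. Concavity of entropy therefore gives
$$\limsup_n\big[\Lambda_n/n+Ee_\ell(T)\big]\le H(\mu_\ell)/\ell-\bar H.\tag{11}$$
In particular $\Lambda_n=o(n)$.

Fix $j\ge1$. Take Austin's constants for $r=1/j$, and put $\delta=\varepsilon2^{-j}/(8c)$. Call $\ell\le\frac12\log_an$ *admissible* if his theorem applies to $B=A^\ell$ for all $N\ge n/\ell$. Each fixed $\ell$ is admissible for large $n$. For each type $T$ choose the least admissible $\ell$ with $e_\ell(T)\le\delta$. If there is none, leave $T$ undivided.

Suppose $T'\subset T$ and $|T'|\ge e^{-\delta n}|T|$. By (10), for some cutting the entropies of the pieces under $u_{T'}$ sum to at most $H(u_{T'})+2\delta n$. After padding the end pieces, we can apply Austin's theorem to $u_{T'}$.

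Start with $T'=T$, and repeat on the exceptional set until a remainder of size less than $e^{-\delta n}|T|$ is left. This takes at most $2\delta n+1$ rounds. For $n$ beyond some $n_j$, it divides $T$ into at most $\exp(\varepsilon2^{-j-1}n)$ cells. Each cell $S$ other than the remainder satisfies
$$\bar d(\beta,u_S)\le\frac3j+\frac{\ell}{\kappa n}D(\beta\|u_S).\tag{12}$$
Call the resulting partition $\Pi_{n,j}$. Let $\Pi_n$ be the common refinement of the types and of those $\Pi_{n,j}$ with $j\le n$ and $n_j\le n$. It has at most $e^{\varepsilon n/2+o(n)}$ cells and does not depend on $\mu$.

Fix $j$ and $\ell_0$, and let $n$ be large. For $S\in\Pi_{n,j}$ put $\mu_S=\mu_n(\cdot|S)$. The kernel $Q_n$ preserves $u_S$, so
$$D(\mu_SQ_n\|u_S)\le D(\mu_S\|u_S).$$
By the chain rule, $\sum_S\mu_n(S)D(\mu_S\|u_S)\le\Lambda_n$. By the data processing inequality, the remainders have total probability at most $(\Lambda_n+\log2)/(\delta n)$. The types for which no $\ell\le\ell_0$ was chosen have probability at most $Ee_{\ell_0}(T)/\delta$.

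On all other cells apply (12) to both $\mu_S$ and $\mu_SQ_n$. With (11), this gives
$$\limsup_n\bar d(\mu_nQ_n,\mu_n)\le\frac6j+\frac{H(\mu_{\ell_0})/\ell_0-\bar H}{\delta}.$$
Let $\ell_0\to\infty$, and then $j\to\infty$. ∎

**PROOF OF THEOREM 2.** If (1) fails, then (S), (E) and (U) fail, by Lemmas 7 and 3. Assume (1).

By subadditivity, $\Phi_s(\mu_n)/n$ converges to its infimum $\bar\Phi_s(\mu)$. By the Lipschitz property, the convergence is uniform for bounded $s$. Hence
$$\lim_n\Delta_n(\mu_n)=\inf_n\Delta_n(\mu_n)=\sup_{s>0}\big[\bar\Phi_s(\mu)-sR\big].\tag{13}$$
Lemma 8 shows that $\Delta(\mu)$ is at most this number.

For the reverse inequality, consider the triples of Lemma 1(b). If $C>0$, then $E\rho(X,Y)+sI(X;U)\ge\Phi_s^\infty(\mu_n)$. If $C=0$, then $E\rho(X,Y)\ge V(X|U)+V(Y|U)$, and Lemma 4(a) gives $E\rho(X,Y)+sH(U)\ge\Phi_s^0(\mu_n)$. In either case $\Delta(\mu)\ge\bar\Phi_s(\mu)-sR$.

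Thus $\Delta(\mu)$ equals (13). As an infimum of upper semicontinuous functions, $\Delta$ satisfies (S). Lemma 1(a) and Kieffer's theorem then give (E).

For (U), let the header name the cell $S$ of $\Pi_n$ containing $x$, and apply the code of Lemma 9 on $S$. By Lemma 10 these codes are faithful for every stationary source. For every input their rate is at most $R+\varepsilon+o(1)$, and their randomness rate is at most $C+o(1)$.

Fix $\ell$. Each cell lies in a type class, so (10) applies with $\Psi=\Phi_s$, uniformly in $s$. It shows that the distortion at the input $x$ is at most
$$\Delta_\ell(p(x,\ell))+2\ell\|\rho\|/n+\eta_n'.$$
For ergodic $\mu$, we have $p(X^n,\ell)\to\mu_\ell$ almost surely. Since $\Delta_\ell$ is bounded and upper semicontinuous, Fatou's lemma gives $\limsup\rho_n\le\Delta_\ell(\mu_\ell)$. Letting $\ell\to\infty$ and using (13), we obtain $\limsup\rho_n\le\Delta(\mu)$. ∎
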